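# Minimax Analysis of Mean Estimation with Kernels under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, kernel mean matching (KMM) estimates the expected test output at the rate $n_{\rm tr}^{-r}+n_{\rm te}^{-r}$, where $r<1/2$ measures how well the kernel approximates the regression function. We determine the minimax rate under the same assumptions, up to constants, jointly in both sample sizes and in the bound $B$ on the density ratio. When test inputs are plentiful it is $\sqrt B\,(n_{\rm tr}\log n_{\rm tr})^{-r}$. A cascade of damped online kernel learners attains it for every kernel and every training distribution, whereas KMM does not. Our lower bound also shows that a polynomially faster rate stated in the literature cannot hold.

## 1. Introduction

A predictor is often built from data drawn from one distribution and then used under another. If only the law of the input changes, one speaks of *covariate shift* (Shimodaira, 2000). A basic task in this setting is to estimate the expected test output from $n_{\rm tr}$ labelled training points and $n_{\rm te}$ unlabelled test points. Estimating the test risk of a fixed classifier is a special case.

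Yu & Szepesvári (2012) analyzed kernel mean matching (Huang et al., 2007) for this task, without requiring the regression function to belong to the reproducing kernel Hilbert space (RKHS). They assumed that a ball of radius $R$ in the RKHS approximates it to within $\mathcal O(R^{-\theta/2})$. Their main result, Theorem 2 of that paper, is the rate

$$\mathcal O(n_{\rm tr}^{-r}+n_{\rm te}^{-r}),\qquad r:=\frac{\theta}{2\theta+4}.$$

They asked whether it can be improved, and suspected that it is in some sense optimal. Later, Li et al. (2020) stated the rate $n_{\rm tr}^{-r}+n_{\rm te}^{-1/2}$ for a combination of KMM and regression. With a different tuning they stated the larger exponent $\theta/(2\theta+2)$ in both sample sizes.

We settle the question. Let $B$ bound the density ratio, and put

$$\psi:=\min\Big\{1,\ \sqrt B\,(n_{\rm tr}L)^{-r}+n_{\rm te}^{-1/2}\Big\},\qquad L:=\log\Big(e+\frac{\min\{n_{\rm tr},Bn_{\rm te}\}}{n_{\rm tr}^{2r}}\Big).\tag{1}$$

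Under exactly the assumptions of Yu & Szepesvári, we construct an estimator whose error is $\mathcal O(\psi)$ (Theorems 1 and 2). Compared with their bound, the test sample enters at the parametric rate, the factor $B$ in the training term becomes $\sqrt B$, and the training sample counts as if it were $L$ times larger. Whenever $n_{\rm te}\ge n_{\rm tr}$, the factor $L$ is of order $\log n_{\rm tr}$.

In the other direction, no estimator has worst-case error of smaller order than $\psi$ (Theorem 3). A polynomial improvement in $n_{\rm tr}$ is impossible even if the distribution is held fixed as the sample grows (Theorem 4). In particular, the exponent $\theta/(2\theta+2)$ in Theorem 1 of Li et al. (2020) is not valid under the assumptions made there. Finally, KMM itself can be as slow as the original bound allows (Proposition 1), so a different estimator is needed.

These results concern the worst case over kernels, which is the setting of the original theorem. A particular kernel with a rapidly decaying spectrum may allow faster rates.

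## 2. Preliminaries

We fix the setting, recall the existing estimators, and define ours.

### 2.1. Problem Setup

We observe i.i.d. pairs $\{(X_i^{\rm tr},Y_i^{\rm tr})\}_{i=1}^{n_{\rm tr}}$ from $\mathrm P_{\rm tr}$ and, independently, i.i.d. inputs $\{X_i^{\rm te}\}_{i=1}^{n_{\rm te}}$ from $\mathrm P_{\rm te}$. The target is $V:=\mathbb EY^{\rm te}$. We write $n:=n_{\rm tr}$, and denote the training and test laws of the input by $P$ and $Q$.

**Assumption 1 (Covariate shift)** $\mathrm P_{\rm tr}(dy|x)=\mathrm P_{\rm te}(dy|x)$.

**Assumption 2 (Bounded density ratio)** *The derivative $\beta:=dQ/dP$ exists and $\beta\le B$.*

**Assumption 3 (Compactness)** *The input space $\mathcal X$ is compact and metrizable, $\mathcal Y\subseteq[0,1]$, and the kernel $k$ is continuous with $k(x,x)\le1$.*

The normalization of $k$ is only a rescaling. Let $\mathcal H$ be its RKHS and $\Phi(x):=k(x,\cdot)$. We write $\|\cdot\|_p$ for the norm of $\mathscr L^p(P)$ and $\langle\cdot,\cdot\rangle_2$ for the inner product of $\mathscr L^2(P)$. Note that $\|\beta\|_2^2\le B$.

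Define $Sg:=\int g\,\Phi\,dP\in\mathcal H$, so that $\langle Sg,f\rangle_{\mathcal H}=\langle g,f\rangle_2$ for $f\in\mathcal H$. The restriction of $S$ to $\mathcal H$ is self-adjoint. Viewed as a map into $\mathscr L^2(P)$, $S$ is the positive integral operator $\mathcal T_k$.

Let $m(x):=\mathbb E[Y|X=x]$, so that $V=\langle\beta,m\rangle_2$. The regularity condition of Yu & Szepesvári is

$$\mathcal A_2(m,R):=\inf_{\|g\|_{\mathcal H}\le R}\|m-g\|_2\le C_2R^{-\theta/2}\quad\text{for all }R>0.\tag{2}$$

It holds for some $C_2$ whenever $m\in\mathrm{Range}(\mathcal T_k^r)$ (Cucker & Zhou, 2007, Theorem 4.1). Our general bound uses

$$\mathcal K(m,t):=\inf_{h\in\mathcal H}\big\{\|m-h\|_2+t\|h\|_{\mathcal H}\big\}.$$

Balancing $C_2R^{-\theta/2}$ against $tR$ shows that (2) implies

$$\mathcal K(m,t)\le2C_2^{1-2r}t^{2r}.\tag{3}$$

### 2.2. Reweighting?

KMM returns $n^{-1}\sum_i\hat\beta_iY_i^{\rm tr}$, where the weights solve

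$$\min_{0\le\hat\beta_i\le B}\Big\|\frac1{n_{\rm tr}}\sum_i\hat\beta_i\Phi(X_i^{\rm tr})-\frac1{n_{\rm te}}\sum_i\Phi(X_i^{\rm te})\Big\|_{\mathcal H}.\tag{4}$$

For fixed $\theta$ and $C_2$, Yu & Szepesvári bound its error, with probability $1-\delta$, by a constant times

$$B\Big(\frac{\log(8/\delta)}{n_{\rm tr}}\Big)^r+B^{1-2r}\Big(\frac{\log(8/\delta)}{n_{\rm te}}\Big)^r.\tag{5}$$

When $m\in\mathcal H$ much more is known. Hirshberg et al. (2019) prove efficiency of a penalized relative of (4), Mou et al. (2023) give instance-optimal bounds, and Zaytsev et al. (2026) treat dependent samples. Our interest is in $m\notin\mathcal H$.

### 2.3. Reweighting Plus Regression?

Li et al. (2020) split the training sample. They fit a kernel ridge regression $\hat g$ on one part, average $\hat g$ over the test inputs, and add the KMM-weighted residuals from the other part. Under Assumptions 1–3 and $m\in\mathrm{Range}(\mathcal T_k^r)$, their Corollary 1 states the rate $n_{\rm tr}^{-r}+n_{\rm te}^{-1/2}$. This is the best earlier rate we know of that is compatible with our lower bounds. We do not use their results.

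### 2.4. A Cascaded Plug-in Estimator

Our estimator has two parameters, an even integer $q\ge4$ and a depth $J\ge1$. Set

$$T:=n/2,\qquad\eta_j:=2^{-qj}/n,\qquad\gamma:=(2K_q)^{-2/q}/256,$$

where $K_q\ge1$ is the constant in the moment inequality (10) below and depends only on $q$.

We maintain functions $f_1,\dots,f_J\in\mathcal H$, initially zero. They determine *damped partial sums*: $u_0:=0$, and $u_j(x)$ is the unique real solution of

$$u_j(x)+\eta_ju_j(x)^{q-1}=u_{j-1}(x)+f_j(x).\tag{6}$$

Draw the arrival times $t_1<t_2<\cdots$ of a unit-rate Poisson process, independently of the data. At each time $t_i\le T$ with $i\le n$, update all stages simultaneously:

$$f_j\leftarrow f_j+\gamma\big(jY_i^{\rm tr}-u_j(X_i^{\rm tr})\big)\Phi(X_i^{\rm tr}),\qquad j=1,\dots,J.\tag{7}$$

The output is

$$\hat m:=\frac1{JT}\int_0^Tu_J(t)\,dt,\qquad\hat V:=\text{the point of }[0,1]\text{ nearest to }\frac1{n_{\rm te}}\sum_i\hat m(X_i^{\rm te}).\tag{8}$$

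The integral is a finite sum. The whole computation takes $\mathcal O(Jn_{\rm tr}(n_{\rm tr}+n_{\rm te}))$ kernel evaluations, arithmetic operations and solutions of the scalar equation (6).

For $J=1$ and no damping, this is averaged kernel stochastic gradient descent (Dieuleveut & Bach, 2016). Passing residuals from one stage to the next is familiar from iterative regularization (Osher et al., 2005) and online boosting (Beygelzimer et al., 2015). What is new here is the graded damping (6) and the analysis showing that depth multiplies the effective sample size.

## 3. Motivation

A small example shows where the difficulty lies. Let $P=Q$ be uniform on $2n$ points, let $k(x,x')=\mathbf 1\{x=x'\}$, and let $Y\equiv(2n)^{-r}$. Then $m=\mathcal T_k^r1$. At least half of the points are absent from the training sample, and both the weights (4) and the ridge estimate $\hat g$ vanish there.

At any other point $x$, the total KMM weight $w_x$ is at most the empirical test mass $\hat Q(x)$, and $0\le\hat g(x)\le Y$. Hence $w_x(Y-\hat g(x))+\hat Q(x)\hat g(x)\le Y\hat Q(x)$. The estimators of Sections 2.2 and 2.3 therefore have expectation at most $V/2$. Their bias is of order $n^{-r}$, whatever the ridge parameter.

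The error comes from inputs that were never seen. On finite sets, polynomial approximation can extrapolate from $n$ observations to about $n\log n$ (Valiant & Valiant, 2011; Orlitsky et al., 2016; Wu & Yang, 2019). Ma et al. (2021) use this for off-policy evaluation, and Zeng et al. (2024) prove a lower bound at that scale for treatment effects with discrete covariates. Kong & Valiant (2018) use polynomials in an unknown covariance matrix for a related problem with linear models.

A general kernel offers no counts to extrapolate from. Moreover, Assumption 3 puts no bound on its eigenfunctions, so a few rare inputs can dominate the variance of a high-degree polynomial estimator. The cascade (7) performs the extrapolation, and the damping (6) controls the rare inputs.

## 4. Theoretical Analysis

Throughout, $c_q$ and $c_\theta$ denote positive constants that depend only on their subscript and may change from line to line.

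### 4.1. The population version

The mechanism is clearest without noise or damping. Replace (7) by its mean, $\dot f_j=\gamma S(jm-u_j)$ with $u_j=f_1+\dots+f_j$, and suppose for now that $m\in\mathcal H$. Put $p_j:=jm-u_j$, so that $m-f_j=p_j-p_{j-1}$. For any sequence with $p_0=0$,

$$2\sum_{j\le l}\langle p_j-p_{j-1},p_j\rangle_2=\|p_l\|_2^2+\sum_{j\le l}\|p_j-p_{j-1}\|_2^2\ge\|p_l\|_2^2.\tag{9}$$

Consequently $\frac d{dt}\sum_{j\le J}\|m-f_j\|_{\mathcal H}^2\le-\gamma\|p_J\|_2^2$. Integrating gives

$$\|\hat m-m\|_2^2\le\frac1{J^2T}\int_0^T\|p_J\|_2^2\,dt\le\frac{\|m\|_{\mathcal H}^2}{\gamma JT}.$$

Thus $J$ stages achieve in time $T$ the bound that one stage achieves in time $JT$. With real data the price is a noise term that grows exponentially in $J$, which limits us to logarithmic depth.

### 4.2. The empirical version

We may suppose that the supply of training pairs is unlimited. By Chebyshev's inequality, more than $n$ arrivals occur before time $T$ with probability at most $2/n$. This modification therefore changes the root mean squared error by at most $\sqrt{2/n}$.

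The points $(t_i,X_i^{\rm tr},Y_i^{\rm tr})$ now form a Poisson random measure $\Pi$ on $[0,T]\times\mathcal X\times\mathcal Y$ with intensity $\nu:=dt\otimes\mathrm P_{\rm tr}$. Let $\tilde\Pi:=\Pi-\nu$. For predictable $\phi$ we use the isometry $\mathbb E(\int\phi\,d\tilde\Pi)^2=\mathbb E\int\phi^2d\nu$ and Kunita's inequality (Applebaum, 2009, Theorem 4.4.23):

$$\mathbb E\Big|\int\phi\,d\tilde\Pi\Big|^q\le K_q\Big\{\mathbb E\Big(\int\phi^2d\nu\Big)^{q/2}+\mathbb E\int|\phi|^qd\nu\Big\}.\tag{10}$$

All moments below are finite. Indeed, $|u_j|\le\sum_{i\le j}|f_i|$, so each arrival multiplies $1+\max_j\|f_j\|_{\mathcal H}$ by at most $1+J$. Every stochastic integral is a finite sum minus an ordinary integral, so orders of integration can be exchanged pathwise. For a random function $F(t,x,y)$, write

$$[F]_p:=\Big(\frac1T\,\mathbb E\int|F|^pd\nu\Big)^{1/p}.$$

**Splitting the error.** With $\rho_j(t,x,y):=jy-u_j(t-,x)$, the update (7) reads

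$$f_j(t)=\gamma\int_0^tS(jm-u_j(s))\,ds+M_j(t),\qquad M_j(t):=\gamma\int_{s\le t}\rho_j(s,x,y)\Phi(x)\,d\tilde\Pi.$$

Following an idea from stochastic partial differential equations (Da Prato & Debussche, 2003), we subtract the response of the *linear* system to this noise. Define $\zeta_j$ and $z_j$ by

$$\zeta_j(t)=-\gamma\int_0^tSz_j(s)\,ds+M_j(t),\qquad z_j:=\zeta_1+\dots+\zeta_j.$$

Let $\Gamma$ be the $J\times J$ matrix with ones on and below the diagonal and zeros above it. Let $W_{ji}(t)$ be the $(j,i)$ block of the operator $\gamma(\Gamma\otimes I)\exp(-\gamma t\,\Gamma\otimes S)$ on $\mathcal H^J$, and set $\kappa_{ji}(t,x,x'):=\langle\Phi(x),W_{ji}(t)\Phi(x')\rangle_{\mathcal H}$. Variation of constants gives $z_j=\sum_{i\le j}z_{ji}$, where

$$z_{ji}(t,x):=\int_{s\le t}\kappa_{ji}(t-s,x,x')\,\rho_i(s,x',y)\,\tilde\Pi(ds,dx',dy).\tag{11}$$

From now on let $p_j:=jm-u_j+z_j$ and $A:=\max_{j\le J}[p_j]_2$. Denoting averages over $[0,T]$ by a bar, we have

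$$\frac1{n_{\rm te}}\sum_i\hat m(X_i^{\rm te})-V=-\frac{\langle\beta,\bar p_J\rangle_2}J+\frac{\langle\beta,\bar z_J\rangle_2}J+\Big(\frac1{n_{\rm te}}\sum_i\hat m(X_i^{\rm te})-\int\hat m\,dQ\Big).\tag{12}$$

We bound the three terms in turn, using the following properties of the kernels $\kappa_{ji}$.

**Lemma 1** *For $i\le j$, the function $\kappa_{ji}$ is symmetric in $(x,x')$, and for all $x$,*

$$|\kappa_{ji}|\le\gamma\sqrt{j-i+1},\qquad\int_0^\infty\!\!\int\kappa_{ji}(t,x,x')^2P(dx')\,dt\le\gamma.$$

*Moreover, $G_{ji}(t,x):=\int_0^t\int\kappa_{ji}(s,x,x')\beta(x')P(dx')\,ds$ satisfies $\|G_{ji}(t)\|_2\le2\sqrt B$ and $\|G_{ji}(t)\|_\infty\le\sqrt{\gamma tB}$.*

*Proof:* Each $W_{ji}(t)$ is a real power series in $S$, hence self-adjoint. This gives the symmetry.

Fix $x$ and solve $\dot g_l=-\gamma Sv_l$, where $v_l:=g_1+\dots+g_l$, starting from $g_i(0)=\Phi(x)$ and $g_l(0)=0$ for $l\ne i$. Then $\kappa_{ji}(t,x,\cdot)=\gamma v_j(t)$, and $g_l\equiv0$ for $l<i$. By (9),

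$$\frac d{dt}\sum_{l\le j}\|g_l\|_{\mathcal H}^2\le-\gamma\|v_j\|_2^2.$$

Hence $\sum_{l\le j}\|g_l\|_{\mathcal H}^2\le1$ and $\gamma\int_0^\infty\|v_j\|_2^2dt\le1$. The first inequality gives $\|v_j\|_\infty\le\sqrt{j-i+1}$, and the second gives the integral bound. The bound on $\|G_{ji}(t)\|_\infty$ follows by Cauchy–Schwarz.

Finally, as an element of $\mathscr L^2(P)$, $G_{ji}(t)$ is the $(j,i)$ block of $I-\exp(-\gamma t\,\Gamma\otimes\mathcal T_k)$ applied to $\beta$. The exponential is a contraction, because $\Gamma+\Gamma^\top$ and $\mathcal T_k$ are positive semidefinite. ∎

**The damping absorbs the noise.** Apply (10) to (11) with $(t,x)$ fixed. By Hölder's inequality, Lemma 1 and $\gamma\le1$, each of the two terms in braces is at most

$$\big(\gamma(j-i+1)\big)^{q/2-1}\,\mathbb E\int_{s\le t}\kappa_{ji}(t-s,x,x')^2\,|\rho_i(s,x',y)|^q\,d\nu.$$

Integrating over $(t,x)$ produces one more factor $\gamma$, by symmetry and Lemma 1. Thus $[z_{ji}]_q\le(2K_q)^{1/q}\sqrt{\gamma(j-i+1)}\,[\rho_i]_q$. Put $U_j:=[u_j]_q$ and $Z_j:=[z_j]_q$. Our choice of $\gamma$ yields

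$$Z_j\le\frac1{16}\sum_{i\le j}(j-i+1)(i+U_i).$$

For a nonnegative sequence $(a_j)$, let $|a|_l:=(\sum_{j\le l}2^{-qj}a_j^q)^{1/q}$. We have $\sum_{j\ge1}j2^{-j}=2$ and $\sum_{d\ge0}(d+1)2^{-d}=4$. Young's convolution inequality therefore gives $|Z|_l\le\frac14(2+|U|_l)$. Consequently, for every $l\le J$,

$$\sum_{j\le l}\eta_j(j+Z_j)^q\le\frac1n\Big(\frac52+\frac{|U|_l}4\Big)^q\le\frac1n\Big(5^q+\frac12|U|_l^q\Big).\tag{13}$$

**The first term.** Fix $h\in\mathcal H$ and put $d_j:=h-f_j+\zeta_j$. The martingale $M_j$ cancels, so $d_j$ is absolutely continuous, with $d_j(0)=h$ and $\dot d_j=-\gamma Sp_j$. Equation (6) gives

$$d_j=p_j-p_{j-1}-(m-h)-\eta_ju_j^{q-1}.$$

Since $p_j=(jm+z_j)-u_j$, convexity of $u\mapsto u^q$ gives the pointwise inequality

$$-u_j^{q-1}p_j\ge\tfrac1q\big(u_j^q-(jm+z_j)^q\big).$$

Combining these facts with (9), we obtain, for almost every $t$,

$$\begin{aligned}-\frac1{2\gamma}\frac d{dt}\sum_{j\le l}\|d_j\|_{\mathcal H}^2=\sum_{j\le l}\langle d_j,p_j\rangle_2\ \ge\ &\frac12\|p_l\|_2^2-\|m-h\|_2\sum_{j\le l}\|p_j\|_2\\&+\frac1q\sum_{j\le l}\eta_j\big(\|u_j\|_q^q-\|jm+z_j\|_q^q\big).\end{aligned}$$

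Average over $[0,T]$ and take expectations. Using (13), $\sum_{j\le l}\eta_jU_j^q=|U|_l^q/n$ and $2T=n$, we get

$$[p_l]_2^2+\frac{|U|_l^q}{qn}\le\frac{2J\|h\|_{\mathcal H}^2}{\gamma n}+\frac{5^q}n+2JA\|m-h\|_2.\tag{14}$$

Now maximize over $l$, solve the quadratic inequality for $A$, and take the infimum over $h$. The result is

$$A/J\le c_q\big\{\mathcal K(m,(nJ)^{-1/2})+n^{-1/2}\big\}.\tag{15}$$

The first term in (12) has root mean square at most $\sqrt BA/J$.

**The second term.** Since $\mathcal K(m,\cdot)\le1$, (15) gives $A\le c_qJ$. Then (14) with $h=0$ gives $|U|_J^q\le c_qnJ^2$, and therefore

$$\sum_{i\le J}[\rho_i]_q\le\sum_{i\le J}(i+U_i)\le c_qJ2^Jn^{1/q}.$$

By (11) and symmetry,

$$\langle\beta,\bar z_J\rangle_2=\frac1T\sum_{i\le J}\int G_{Ji}(T-s,x')\rho_i(s,x',y)\,d\tilde\Pi.$$

Interpolating between the two bounds on $G_{Ji}$ in Lemma 1 gives $\|G_{Ji}(t)\|_{2q/(q-2)}\le2\sqrt B\,T^{1/q}$ for $t\le T$. The isometry and Hölder's inequality now yield

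$$\frac1J\big(\mathbb E\langle\beta,\bar z_J\rangle_2^2\big)^{1/2}\le\frac{2\sqrt B\,T^{1/q-1/2}}J\sum_{i\le J}[\rho_i]_q\le c_q2^J\sqrt B\,n^{2/q-1/2}.\tag{16}$$

**The third term.** Its mean square is at most $n_{\rm te}^{-1}\mathbb E\int\hat m^2dQ$. To bound this without losing a factor $B$, let $\mathcal W$ be the set of deterministic measurable $w:[0,T]\times\mathcal X\to[0,B]$ with $\iint w\,dP\,dt\le T$. Define the seminorm

$$[F]_*:=\sup_{w\in\mathcal W}[\sqrt wF]_2.$$

It is at most $\sqrt B[F]_2$ and at most $\sup|F|$. If $w\in\mathcal W$, then by Lemma 1 so is

$$w'(s,x'):=\frac1\gamma\int_s^T\!\!\int\kappa_{ji}(t-s,x,x')^2w(t,x)P(dx)\,dt.$$

The isometry gives $[\sqrt wz_{ji}]_2^2=\gamma[\sqrt{w'}\rho_i]_2^2$, and hence $[z_{ji}]_*\le\frac1{16}[\rho_i]_*$.

Put $\Xi_j:=J+\sqrt BA+[z_j]_*$. Since $\rho_i=i(y-m)+p_i-z_i$ for almost every $t$, we have $[\rho_i]_*\le\Xi_i$. Therefore

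$$\Xi_j\le J+\sqrt BA+\frac1{16}\sum_{i\le j}\Xi_i,$$

and induction gives $\Xi_j\le2^j(J+\sqrt BA)$. Since $\beta\in\mathcal W$ and $u_J=Jm+z_J-p_J$, we conclude that

$$\Big(\mathbb E\int\hat m^2dQ\Big)^{1/2}\le\frac{[u_J]_*}J\le\frac{\Xi_J}J\le2^J\big(1+\sqrt BA/J\big).\tag{17}$$

We can now collect the bounds. The first result needs no regularity of $m$.

**Theorem 1** *Under Assumptions 1–3, for every even $q\ge4$ and every $J\ge1$, the estimator (8) satisfies*

$$\big(\mathbb E|\hat V-V|^2\big)^{1/2}\le c_q\Big\{\sqrt B\,\mathcal K\big(m,(Jn_{\rm tr})^{-1/2}\big)+2^J\big(\sqrt B\,n_{\rm tr}^{2/q-1/2}+n_{\rm te}^{-1/2}\big)\Big\}.$$

*Proof:* If $\sqrt BA/J>1$, the claim follows from $|\hat V-V|\le1$ and (15). Otherwise (17) is at most $2^{J+1}$, and we combine it with (12), (15) and (16). Projecting onto $[0,1]$ does not increase the error. ∎

Choosing the depth gives our main upper bound.

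**Theorem 2** *Suppose that Assumptions 1–3 and condition (2) hold. Let $q$ be the smallest even integer with $q\ge4\theta+8$, and let $J=\lceil L/5\rceil$. Then, with $\psi$ and $L$ as in (1),*

$$\big(\mathbb E|\hat V-V|^2\big)^{1/2}\le c_\theta\max\{1,C_2^{1-2r}\}\,\psi.$$

*Further, let $\delta\in(0,1)$ and $g:=\lceil8\log(1/\delta)\rceil\le\min\{n_{\rm tr},n_{\rm te}\}$. Compute $g$ independent copies of this estimator on disjoint subsamples of sizes $\lfloor n_{\rm tr}/g\rfloor$ and $\lfloor n_{\rm te}/g\rfloor$. With probability at least $1-\delta$, the error of their median is at most twice the above bound evaluated at those sizes.*

*Proof:* By (3), the first term in Theorem 1 is at most $c_\theta C_2^{1-2r}\sqrt B(nL)^{-r}$. For the second term, put $\Lambda:=\min\{n,Bn_{\rm te}\}n^{-2r}$, so that $L=\log(e+\Lambda)$. Our choices of $q$ and $J$ give

$$n^{2/q-1/2}\le n^{-r}n^{-(1-2r)/4},\qquad2^J\le2(e+\Lambda)^{1/7}.$$

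If $\Lambda\le1$, then $J=1$ and $L<2$, and the required bound follows. If $\Lambda>1$, we use $n^{-(1-2r)/4}\le\Lambda^{-1/4}$ and $n_{\rm te}^{-1/2}\le\sqrt Bn^{-r}\Lambda^{-1/2}$. The second term is then at most

$$c_\theta\sqrt B\,n^{-r}\Lambda^{1/7-1/4}\le c_\theta\sqrt B\,(nL)^{-r}.$$

The error never exceeds one, which completes the first claim.

By Chebyshev's inequality, each copy is within twice its bound with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-g/8}\le\delta$. ∎

### 4.3. Lower bounds

We use two mixtures of distributions with matching moments. This method, including the change of measure in the next proof, follows Wu & Yang (2019); see also Zeng et al. (2024). The additional signs $\tau_i$ introduced below are what capture the dependence on $n_{\rm te}$.

For discrete laws let $\Delta(\mu,\mu'):=\sum(\mu-\mu')^2/(\mu+\mu')$. This lies between the squared Hellinger distance $\sum(\sqrt\mu-\sqrt{\mu'})^2$ and twice that distance. The latter is subadditive over products and dominates the squared total variation distance. Hence

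$$\mathrm{TV}(\mu^{\otimes N},\mu'^{\otimes N})^2\le N\Delta(\mu,\mu'),\qquad\Delta(\mu^{\otimes N},\mu'^{\otimes N})\le2N\Delta(\mu,\mu').\tag{18}$$

**Lemma 2** *For each integer $D\ge1$ there is a random pair $(\xi,\sigma)\in[1,11D^2]\times\{\pm1\}$ with $\mathbb E\xi\le8$, $\mathbb E\sigma\ge1/8$, and the following property. Let $0<t\le1/(240D)$ and $0<\epsilon\le1/2$. Given $(\xi,\sigma)$, draw a Poisson$(t\xi)$ number of independent Bernoulli$(\frac12\pm\epsilon\sigma)$ labels, and let $F_\pm$ be the unconditional law of this sequence. Then*

$$\Delta(F_+,F_-)\le16\epsilon^22^{-D}.$$

*Proof:* Suppose that a polynomial $\pi$ of degree at most $D$ is within $1/8$ of $1/x$ on $[1,11D^2]$. Markov's polynomial inequality gives $|\pi'|\le2D^2\cdot\frac98/(10D^2)<1/4$ there. This contradicts $\pi(1)-\pi(2)\ge1/4$.

By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ of total variation one on this interval annihilates all such polynomials and has $\int x^{-1}d\mu\ge1/8$. Let $w:=\int x^{-1}d|\mu|\in[1/8,1]$. Draw $\xi$ from $|\mu|(dx)/(wx)$, and put $\sigma:=(d\mu/d|\mu|)(\xi)$. Then $\mathbb E\xi=1/w\le8$, $\mathbb E\sigma\ge1/8$, and

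$$\mathbb E[\sigma\xi^l]=0\qquad(1\le l\le D).$$

Let $H_\pm^j$ be the law of $j$ independent Bernoulli$(\frac12\pm\epsilon)$ labels. We have $\Delta(H_+^1,H_-^1)=8\epsilon^2$, so (18) gives $\Delta(H^j_+,H^j_-)\le16j\epsilon^2$. Write $\pi_j:=e^{-t\xi}(t\xi)^j/j!$. On sequences of length $j$,

$$F_+-F_-=\mathbb E[\sigma\pi_j]\,(H^j_+-H^j_-),\qquad F_++F_-=\mathbb E[\pi_j]\,(H^j_++H^j_-).$$

Hence $\Delta(F_+,F_-)\le16\epsilon^2\sum_{j\ge1}j|\mathbb E[\sigma\pi_j]|$. When we expand the exponential, all powers $\xi^l$ with $l\le D$ drop out. With $y:=11D^2t$, we have $4ey\le D/2$, and so

$$\sum_{j\ge1}j|\mathbb E[\sigma\pi_j]|\le\sum_{l>D}\frac{2^{l-1}y^l}{(l-1)!}\le\sum_{l>D}\Big(\frac{4ey}l\Big)^l\le2^{-D}.\qquad∎$$

**Theorem 3** *Let $\theta>0$, $B\ge2$, $C_2\ge1$ and $n_{\rm tr},n_{\rm te}\ge1$. There are a finite set $\mathcal X$ and a kernel $k$ with the following property. For every estimator $\tilde V$, possibly randomized, some distributions satisfying Assumptions 1–3 and (2) have*

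$$\Pr\big(|\tilde V-V|\ge c_\theta\psi\big)\ge1/4.$$

*Proof:* It suffices to treat the two summands in $\psi$ separately.

For $n_{\rm te}^{-1/2}$, take $\mathcal X=\{0,1\}$, $k(x,x')=xx'$, $Y=X$ and $P$ uniform. Then $\|m\|_{\mathcal H}=1$ and (2) holds. By (18), the two choices $Q=\text{Bernoulli}(\frac12\pm\frac18n_{\rm te}^{-1/2})$ give data laws at total variation distance below $1/2$. This proves the claim for that summand.

For $\min\{1,\sqrt B(nL)^{-r}\}$ we may assume $B\le2n$. Indeed, this quantity is already at least $c_\theta$ when $B=2n$, and increasing $B$ enlarges the class. Set

$$D:=\lceil50L\rceil,\quad a:=\frac1{10^7nD},\quad b:=\frac{Ba}2,\quad N:=\Big\lfloor\frac1{200Ba}\Big\rfloor,\quad\epsilon:=\min\Big\{\frac12,\sqrt Ba^r\Big\}.$$

Then $N\ge25000$ and $1/800\le bN\le1/400$.

*The prior.* Let $\mathcal X=\{0,\dots,N\}$ and $k(x,x')=\frac12(1+\mathbf 1\{x=x'\})$. Independently draw pairs $(\xi_i,\sigma_i)$ from Lemma 2 and uniform signs $\omega,\tau_1,\dots,\tau_N$. Let $P$ and $Q$ be the normalizations of

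$$\tilde P:=\delta_0+a\sum_{i=1}^N\xi_i\delta_i,\qquad\tilde Q:=\delta_0+b\sum_{i:\tau_i=1}\delta_i.$$

The labels are Bernoulli, with $m(0)=\frac12$ and $m(i)=\frac12+\epsilon\omega\sigma_i\tau_i$.

*The assumptions hold.* With probability at least $24/25$ we have $a\sum_i\xi_i\le1/B$, by Markov's inequality. On this event $\tilde P(\mathcal X)\le2$, which gives $Q\le BP$. Also

$$\|m-\tfrac12\|_2\le a^r,\qquad\|m\|_{\mathcal H}^2\le\tfrac12+2\epsilon^2N\le a^{2r-1}.$$

The second bound implies $a^r\le\|m\|_{\mathcal H}^{-\theta/2}$. Condition (2) follows by taking $g=0$ for $R\le1$, $g=\frac12$ for $1<R<\|m\|_{\mathcal H}$, and $g=m$ otherwise.

*The targets are separated.* The sum $\sum_i\sigma_i\mathbf 1\{\tau_i=1\}$ has mean at least $N/16$ and variance at most $N/2$. It is therefore at least $N/32$ with probability at least $24/25$. On this event,

$$\omega(V-\tfrac12)\ge\epsilon bN/64\ge10^{-5}\epsilon.$$

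*The sign $\omega$ is hidden.* Replace the samples by Poisson samples whose inputs have intensities $8n\tilde P$ and $8n_{\rm te}\tilde Q$. Given its size, each sample is i.i.d. from the correct law. Each is shorter than required with probability below $0.01$. Any estimator can thus be run in this model, at a cost of $0.02$ in probability.

Given $\omega$, the data at the points $1,\dots,N$ are i.i.d., and the data at $0$ are uninformative. At one point, the test count and the training labels have the joint law

$$\mu_\omega=\tfrac12\,\lambda\otimes F_\omega+\tfrac12\,\delta_0\otimes F_{-\omega},$$

where $\lambda$ is Poisson$(8n_{\rm te}b)$ and $F_\pm$ is as in Lemma 2 with $t=8na$. Both the sum and the difference factorize:

$$\mu_+\pm\mu_-=\tfrac12(\lambda\pm\delta_0)\otimes(F_+\pm F_-).$$

Since $\Delta(\lambda,\delta_0)\le2(1-e^{-8n_{\rm te}b})$, it follows that

$$\Delta(\mu_+,\mu_-)=\tfrac12\Delta(\lambda,\delta_0)\Delta(F_+,F_-)\le16\min\{1,8n_{\rm te}b\}\,\epsilon^22^{-D}.$$

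By (18), the squared total variation distance between the two data laws is at most

$$16\min\{N,n_{\rm te}\}\epsilon^22^{-D}\le16\cdot10^7D2^{-D}\min\{n,Bn_{\rm te}\}n^{-2r}\le16\cdot10^7D2^{-D}e^L\le10^{-4}.\tag{19}$$

Hence $\omega(\tilde V-\frac12)\le0$ with probability at least $0.495$. We subtract $0.08$ for the two exceptional events and $0.02$ for the Poisson sampling. With probability above $1/4$, the distributions are admissible and the error is at least $10^{-5}\epsilon$. Some admissible realization of the prior therefore has the stated property. ∎

The distributions in Theorem 3 depend on the sample sizes. The next result shows that fixing them does not permit a polynomial gain.

**Theorem 4** *Let $\theta>0$ and $\alpha_n\downarrow0$. There are $\mathcal X$, $k$ and $Q$ with the following property. For every sequence of estimators $\tilde V_n$ that use $n$ training pairs and full knowledge of $Q$, there is a single $\mathrm P_{\rm tr}$ satisfying Assumptions 1–3 with $B=2$ and $m\in\mathrm{Range}(\mathcal T_k^r)$, for which*

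$$\limsup_{n\to\infty}\Pr\big(|\tilde V_n-V|\ge\alpha_n(n\log n)^{-r}\big)\ge1/4.$$

*Proof:* For integers $3\le n_1<n_2<\cdots$ to be chosen below, set

$$D_l:=\lceil50\log n_l\rceil,\quad a_l:=\frac1{10^7n_lD_l},\quad N_l:=\Big\lfloor\frac{2^{-l}}{400a_l}\Big\rfloor,\quad\epsilon_l:=4^{-l}a_l^r.$$

Let $\mathcal X$ consist of disjoint blocks of sizes $N_l$, compactified by a single point $0$. Put $k(x,x)=\frac12(1+4^{-l})$ for $x$ in block $l$, and $k(x,x')=\frac12$ in all other cases. This kernel is continuous.

Both $\tilde P$ and $\tilde Q$ give mass one to $0$, and $m(0)=\frac12$. At a point $i$ of block $l$, put

$$\tilde P(i)=a_l\xi_i,\qquad\tilde Q(i)=a_l,\qquad m(i)=\tfrac12+\epsilon_l\omega_l\sigma_i.$$

Here the pairs $(\xi_i,\sigma_i)$ come from Lemma 2 with $D=D_l$, the $\omega_l$ are uniform signs, and all are independent. The labels are Bernoulli, and $P,Q$ are the normalizations. Note that $Q$ is not random. The expected $\tilde P$-mass of the blocks is at most $1/50$. So with probability at least $24/25$ we have $\tilde P(\mathcal X)\le2$, and then $Q\le2P$.

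For $g\in\mathcal H$, Hölder's inequality in the eigenbasis of $\mathcal T_k$ gives $\|\mathcal T_k^{-r}g\|_2\le\|g\|_2^{1-2r}\|g\|_{\mathcal H}^{2r}$. Write $m=\frac12+\sum_lg_l$, with $g_l$ supported on block $l$. Then $\|g_l\|_2\le\epsilon_l$ and $\|g_l\|_{\mathcal H}^2\le4^l\epsilon_l^2/a_l$, so $\|\mathcal T_k^{-r}g_l\|_2\le2^{-l}$. Summing over $l$ shows that $m\in\mathrm{Range}(\mathcal T_k^r)$.

Now take $n=n_l$ and condition on all parameters outside block $l$. Then

$$V=V_0+\omega_l\epsilon_la_l\sum_{i\in\text{block }l}\sigma_i\big/\tilde Q(\mathcal X),$$

where $V_0$ is known. If $N_l\ge6400$, the sum is at least $N_l/16$ with probability at least $24/25$. On this event $\omega_l(V-V_0)\ge c_\theta8^{-l}(n_l\log n_l)^{-r}$. Choose $n_l$ large enough that $N_l\ge6400$ and $\alpha_{n_l}\le c_\theta8^{-l}$.

Under Poisson sampling, the data laws for $\omega_l=\pm1$ have squared total variation distance at most $16N_l2^{-D_l}\le10^{-4}$, as in (19). Thus, for every $l$, the prior expectation of

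$$\mathbf 1\{\tilde P(\mathcal X)\le2\}\cdot\Pr\big(|\tilde V_{n_l}-V|\ge\alpha_{n_l}(n_l\log n_l)^{-r}\ \big|\ \mathrm P_{\rm tr}\big)$$

is at least $0.495-0.08-0.01>1/4$. The reverse Fatou lemma completes the proof. ∎

Since $\theta/(2\theta+2)>r$, Theorem 4 with $n_{\rm te}=n_{\rm tr}$ contradicts Theorem 1 of Li et al. (2020), whether that bound is read in probability or in expectation.

### 4.4. Discussion

Could a sharper analysis of KMM have given Theorem 2? It could not, because (5) is tight for KMM in both sample sizes.

**Proposition 1** *Let $\theta>0$, $B=2$, $C_2=1$, and let $\underline n:=\min\{n_{\rm tr},n_{\rm te}\}$ be sufficiently large. There is a three-point problem satisfying Assumptions 1–3 and (2) on which every solution of (4) has error at least $\underline n^{-r}/4$ with probability at least $0.02$.*

*Proof:* Let $t:=\underline n^{-1/2}$. On $\{0,1,2\}$ use the features $\Phi(0)=(0,0)$, $\Phi(1)=(1,0)$ and $\Phi(2)=(t,t)$. Take

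$$P=(\tfrac12,\tfrac14,\tfrac14),\qquad Q=(\tfrac12,\tfrac12,0),\qquad Y=t^{2r}\mathbf 1\{X=2\}.$$

Then $V=0$. Since $\|m\|_{\mathcal H}=t^{2r-1}$, we have $\|m\|_2\|m\|_{\mathcal H}^{\theta/2}\le1$, which implies (2).

Let $\hat P,\hat Q$ be the empirical laws, and let $w_x\in[0,2\hat P(x)]$ be the total weight at $x$. The squared objective is $(\hat Q(1)-w_1-tw_2)^2+t^2w_2^2$. The variable $\hat Q(1)-2\hat P(1)$ is centered and has variance at least $t^2/4$. By the central limit theorem, with probability at least $0.02$ it exceeds $t$ while $2\hat P(2)\ge1/4$.

On this event the objective is strictly decreasing in $w_2$ on $[0,1/4]$, for every feasible $w_1$. Hence $w_2\ge1/4$, and the estimate $t^{2r}w_2$ is at least $\underline n^{-r}/4$. ∎

We close with three comparisons.

1. *Optimality.* The suspicion of Yu & Szepesvári is correct for KMM and for the exponent of $n_{\rm tr}$. Their bound is nevertheless not minimax in either sample size. They also found KMM superior to a ridge plug-in estimator. Theorem 2 shows that a suitable plug-in estimator is optimal.

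2. *The value of test inputs.* If $Bn_{\rm te}\le n_{\rm tr}^{2r}$, the rate is $n_{\rm te}^{-1/2}$. Beyond this point, unlabelled test inputs continue to help through $L$, because they allow a deeper cascade. Once $n_{\rm te}\ge n_{\rm tr}^{2r+\varepsilon}$ for a fixed $\varepsilon>0$, the rate is $\min\{1,\sqrt B(n_{\rm tr}\log n_{\rm tr})^{-r}\}$.

3. *Adaptivity.* KMM needs $B$ but not $\theta$, whereas Theorem 2 uses both. In the usual case $n_{\rm te}\ge n_{\rm tr}\ge2$, an upper bound on $\theta$ is enough. With $J=\lceil q^{-1}\log_2n\rceil$, Theorem 1 and (3) give an error of order $\sqrt B\{(n\log n)^{-r}+n^{3/q-1/2}\}$. This is optimal simultaneously for all $\theta<q/3-2$, all $B$ and without knowledge of $C_2$. When $m\in\mathcal H$, however, our bound misses the parametric rate of KMM by a power of $n$ that shrinks as $q$ grows.

## 5. Conclusion

Under the assumptions used by Yu & Szepesvári (2012) to analyze KMM, the minimax error for the expected test output has order $\min\{1,\sqrt B(n_{\rm tr}L)^{-r}+n_{\rm te}^{-1/2}\}$, with $L$ given in (1). A one-pass cascade of kernel learners attains this rate, and KMM does not. We have not tried to optimize the constants. It remains open to find the exact rate for a prescribed kernel spectrum, and to adapt to all values of $\theta$ with a single estimator.
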